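# A Short Convergence Proof for Reward-Predictive Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-predictive clustering compresses the states of a reinforcement-learning task by repeatedly grouping them according to learned rewards and successor features. Lehnert, Frank and Littman (2022) showed that it converges to an approximate, maximally compressed reward-predictive representation. Here, we prove their theorem in three paragraphs, with the same error bounds. The main step inspects a single entry of the predicted feature vector. This replaces the separation lemma and perturbation analysis of the original proof, admits a wider range of thresholds, and shows that the algorithm terminates however inaccurate its predictions are. We also state the conventions that the original proof uses implicitly and show by example that none of them can simply be dropped.

## 1 Introduction

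A reinforcement-learning agent can often ignore most of what it observes. If two states have the same consequences for future rewards, then what is learned in one applies to the other. Reward-predictive representations (Lehnert & Littman, 2020) exploit this by mapping such states to a common latent state. The question is how to find, from data, a representation that makes the necessary distinctions and no others.

Lehnert et al. (2022) address this question with a clustering algorithm and a convergence theorem. Most of their proof is spent showing that the algorithm never merges states it has already separated. They bound the norm of the true successor features, derive a lower bound on distances between these features, and transfer that bound to the learned predictions.

In this article, we obtain the same conclusion directly from the form of the prediction. A predicted feature vector has one large entry, and the position of that entry is the state's current cluster. Termination follows at once. Accuracy then follows from the stopping rule, and maximal compression from the classical additivity argument for block splitting (Givan et al., 2003). We first describe the algorithm and state the theorem, then examine its hypotheses on a small task. The proof, in Appendices A and B, relies on no outside result.

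## 2 Reward-predictive representations

Consider a Markov Decision Process (MDP) $\langle \mathcal S,\mathcal A,p,r\rangle$ with an arbitrary measurable state space, finitely many actions, and expected one-step rewards $R(s,a)$. Fix a discount factor $\gamma\in[0,1)$ and let $\pi$ be the uniformly random policy. Norms are Euclidean.

A *clustering* $c$ is a partition of $\mathcal S$ into a finite number $|c|$ of measurable clusters. We write $c(s)$ for the index of the cluster containing $s$, and $\boldsymbol e_{c(s)}$ for the corresponding one-hot vector. A clustering $c'$ *refines* $c$ if $c'(s)=c'(\tilde s)$ implies $c(s)=c(\tilde s)$.

The *successor features* (SFs) of $c$ count discounted visits to its clusters (Dayan, 1993; Barreto et al., 2017). Entry $k$ of the SF vector is

$$
\boldsymbol\psi_c(s,a)_k=\sum_{t=1}^\infty\gamma^{t-1}\,\mathbb P_\pi\big(c(s_t)=k \mid s_1=s,\ a_1=a\big). \tag{1}
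$$

**Definition 1 (Reward-predictive clustering).** A clustering $c$ is *$(\alpha,\beta)$-reward-predictive* on a set $\mathcal Y\subseteq\mathcal S$ if there are numbers $w(k,a)$ and vectors $\boldsymbol v(k,a)$ such that, for all $s\in\mathcal Y$ and $a\in\mathcal A$,

$$
|w(c(s),a)-R(s,a)|\le\alpha
\quad\text{and}\quad
\|\boldsymbol v(c(s),a)-\boldsymbol\psi_c(s,a)\|\le\beta .
$$

It is *exact* if this holds on $\mathcal S$ with $\alpha=\beta=0$, that is, if $R(\cdot,a)$ and $\boldsymbol\psi_c(\cdot,a)$ are constant on each cluster.

These are the two inequalities in Definition 2 of Lehnert et al. (2022), where $w(k,a)$ and $\boldsymbol v(k,a)$ are written $\boldsymbol w_a^\top\boldsymbol e_k$ and $\boldsymbol F_a^\top\boldsymbol e_k$. In their Column World task, for example, grouping the grid cells by column is exact.

## 3 Iterative partition refinement

The algorithm of Lehnert et al. (2022) takes a finite set of trajectories and thresholds $\varepsilon_r,\varepsilon_\psi>0$. Let $\mathcal X$ be the set of observed states and $c_0$ the clustering with one cluster. Round $i=0,1,2,\dots$ learns a prediction $\widehat g_i$ of a target $g_i$ and compares states at a threshold $\varepsilon_i$. Call $s$ and $\tilde s$ *close in round $i$* if

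$$
\|\widehat g_i(s,a)-\widehat g_i(\tilde s,a)\|\le\varepsilon_i\quad\text{for every action } a .
$$

The round partitions $\mathcal X$ so that, for observed states,

$$
c_{i+1}(s)=c_{i+1}(\tilde s)\ \Longrightarrow\ s\text{ and }\tilde s\text{ are close in round } i. \tag{2}
$$

The original pseudocode bounds the sum of these distances over actions, which implies (2). For the SFs in (1) to be defined, each unobserved state must also be assigned to one of the resulting clusters, for instance by a classifier.

### 3.1 Reward refinement

In round $0$, the target is $g_0=R$, the prediction $\widehat g_0$ is a learned reward function $f_r$, and $\varepsilon_0=\varepsilon_r$.

### 3.2 Successor feature refinement

In round $i\ge1$, the target is $g_i=\boldsymbol\psi_{c_i}$ and $\varepsilon_i=\varepsilon_\psi$. A learned classifier outputs a probability vector $\boldsymbol f_i(s,a)$ for the cluster of the next state, and the prediction is

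$$
\widehat g_i(s,a)=\boldsymbol e_{c_i(s)}+\gamma\boldsymbol F\boldsymbol f_i(s,a). \tag{3}
$$

The matrix $\boldsymbol F$ is computed from the data as in Appendix A. The algorithm stops in the first round $T\ge1$ in which $c_{T+1}$ and $c_T$ partition $\mathcal X$ identically, and returns $c_T$.

### 3.3 Convergence to a maximally compressed representation

To see the idea of the proof, take $\gamma=1/4$. Every entry of the second term in (3) then lies between $0$ and $1/3$. Hence the entry for a state's own cluster is at least $1$, and all its other entries are at most $1/3$. At any threshold below $2/3$, states from different clusters cannot be close. For general $\gamma$, the requirement is

$$
0<\varepsilon_\psi<1-\frac{\gamma}{1-\gamma}. \tag{4}
$$

The original matching condition is $\gamma<\frac12$ and $0<\varepsilon_\psi<\frac23\big(1-\frac{\gamma}{1-\gamma}\big)$, which implies (4). Prediction errors matter only when the output is compared with the true MDP.

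**Assumption 1 ($\varepsilon$-perfect).** In every round, $\|\widehat g_i(s,a)-g_i(s,a)\|\le\varepsilon_i/2$ for all $s\in\mathcal X$ and $a\in\mathcal A$.

We read "maximally compressed" as the original proof does. That proof compares the output with a reference clustering $c^*$ and sets SF differences within its clusters to zero, so the reference is exact. It applies the accuracy assumption to every action at the states being compared, as we have just done. It also uses two conventions for choices that the pseudocode leaves open.

- **(C1)** Observed states that are close in round $i$ share a cluster of $c_{i+1}$. This converse of (2) is invoked in the original induction step and again at termination.
- **(C2)** If $c^*$ refines $c_i$ on $\mathcal X$, then it does so on $\mathcal S$. The original SF Projection Lemma uses this when it expresses $c_i$ as a function of $c^*$ at every future state, observed or not. The convention is vacuous if all states are observed.

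**Theorem 1 (Convergence).** For any MDP and any finite trajectory data set, condition (4) implies the following.

1. *Termination.* The algorithm stops in a round $T\le|\mathcal X|$.
2. *Accuracy.* Under Assumption 1, the output $c_T$ is $(\varepsilon_r,\frac32\varepsilon_\psi)$-reward-predictive on $\mathcal X$.
3. *Maximal compression.* Let $c^*$ be an exact clustering, for example one with the fewest clusters. Under Assumption 1 and conventions (C1) and (C2), $c^*$ refines every $c_i$. In particular, $|c_T|\le|c^*|$.

Together, these statements give Theorem 1 of Lehnert et al. (2022). The tolerances $\varepsilon_r$ and $\frac32\varepsilon_\psi$ are those with which their proof concludes. Our proof is in Appendix B.

## 4 Testing the hypotheses

In this section, we show that more literal readings of the original compression claim are false. None of these examples is needed for the proof.

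Take three states $x,y,z$ and three actions, each of which leaves the state unchanged. The reward is $1$ at $z$ and $0$ elsewhere, so $\{x,y\},\{z\}$ is an exact clustering. The data consist of the nine self-loops. Set $\gamma=1/4$ and $\varepsilon_r=\varepsilon_\psi=1/10$, which satisfy the original matching condition.

Here $\boldsymbol F=\boldsymbol I/(1-\gamma)$, so every true SF vector has the form (3). We may therefore take all predictions to be correct unless stated otherwise. Each variation below separates all three states. Because separated states stay separated (Appendix B), the output has three clusters where two suffice.

1. *Without (C1).* Rule (2) alone allows $c_1$ to consist of singletons.
2. *Without (C2).* Add an unobserved absorbing state $u$ with reward $0$, and let $y$ move to $u$ with probability $1/2$. Then $\{x,y,u\},\{z\}$ is exact. Suppose $c_1$ assigns $u$ to the cluster of $z$. The SF entry for that cluster is $0$ at $x$ and at least $\gamma/2>\varepsilon_\psi$ at $y$, so round $1$ separates $x$ from $y$.
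3. *Accuracy only for sampled actions.* Remove one self-loop at $y$ from the data, completing empty rows of the empirical transition matrices with self-loops. Let $f_r$ predict $1$ for the missing pair. Then no two states are close in round $0$.
4. *Summed distances with per-action accuracy.* Let $f_r(y,a)=1/20$ for all $a$. Assumption 1 holds, but the summed distance between $x$ and $y$ is $3/20>\varepsilon_r$. Distances and errors must therefore be measured alike, either per action or both summed (Appendix C).
5. *An inexact reference.* Change the reward at $y$ to $1/5$. Round $0$ must separate all three states, although $\{x,y\},\{z\}$ is $(\varepsilon_r,0)$-reward-predictive. So the output need not be smallest among all clusterings that meet the positive tolerances in the original Definition 2.

## 5 Discussion

The closest earlier work is the proof of Lehnert et al. (2022), the only other proof of the theorem that we know. The idea that the leading one-hot term keeps clusters apart is theirs. They apply it to norms of true SF vectors, which takes a separation lemma, two reverse triangle inequalities, and Assumption 1. Applying it to one entry of the prediction removes all of these. Refinement then holds in each round separately and no longer has to be carried through an induction.

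The shorter argument also repairs two details. First, the separation lemma uses $\|\boldsymbol e_k-\boldsymbol e_l\|=2$, which holds in the L1 norm but not in the declared L2 norm. A single-entry bound is valid in both. Second, averaging reward predictions over a cluster guarantees only an error of $\frac32\varepsilon_r$ in general. Taking the midpoint of their range gives the stated $\varepsilon_r$.

The compression argument is not new. Block splitting for MDPs (Dean & Givan, 1997; Givan et al., 2003) rests on the fact that states which give equal probability to each block also give equal probability to unions of blocks. Biza & Platt (2019) use this argument with learned classifiers, and the SF Projection Lemma of Lehnert et al. is its matrix form for discounted visits. Deducing termination by counting blocks is also standard.

Approximate block splitting was studied by Dean et al. (1997) and by Kiefer & Tang (2021). For related notions of approximation, finding the smallest model is NP-hard (Even-Dar & Mansour, 2003; Kiefer & Tang, 2021). As Kiefer & Tang emphasize, approximate equivalence need not be transitive. The same limitation applies here and in the original proof, because (2) and (C1) can both hold only if closeness is transitive on $\mathcal X$. Under Assumption 1, it suffices that the targets of any two observed states either agree for all actions or differ by more than $2\varepsilon_i$ for some action.

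## 6 Conclusion

Reward-predictive clustering terminates because each predicted SF vector reveals its state's current cluster. With this observation, the convergence theorem needs only the triangle inequality and the additivity of probabilities.

## Appendix A: Linear successor feature models

In round $i\ge1$, let $\boldsymbol M_a$ hold the empirical transition probabilities between clusters of $c_i$ under action $a$. A row without data may be zero or any probability vector. With $\overline{\boldsymbol M}$ the average of these matrices over actions, the algorithm uses

$$
\boldsymbol F=(\boldsymbol I-\gamma\overline{\boldsymbol M})^{-1}=\sum_{t=0}^\infty\gamma^t\,\overline{\boldsymbol M}^{\,t}.
$$

Powers of $\overline{\boldsymbol M}$ have entries in $[0,1]$, so $\boldsymbol F$ has entries in $[0,\frac1{1-\gamma}]$. Multiplying by a probability vector averages these entries. Hence

$$
\text{every entry of }\gamma\boldsymbol F\boldsymbol f_i(s,a)\text{ lies in }\Big[0,\frac{\gamma}{1-\gamma}\Big]. \tag{5}
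$$

## Appendix B: Convergence proof

*Proof of Theorem 1.*

**Termination.** Let $i\ge1$ and let $s,\tilde s\in\mathcal X$ satisfy $k=c_i(s)\ne c_i(\tilde s)$. By (3) and (5), entry $k$ of $\widehat g_i(s,a)$ is at least $1$, and entry $k$ of $\widehat g_i(\tilde s,a)$ is at most $\frac{\gamma}{1-\gamma}$. By (4) the states are not close, so by (2) they remain separated. Thus $c_{i+1}$ refines $c_i$ on $\mathcal X$, and each round $1\le i<T$ adds a cluster. There are at most $|\mathcal X|$ clusters, so $T\le|\mathcal X|$.

**Accuracy.** Fix a cluster $k$ of $c_T$ and an action $a$. The observed states in this cluster share a cluster of $c_1$, by refinement, and a cluster of $c_{T+1}$, by the stopping rule. By (2), their reward predictions lie in an interval of length $\varepsilon_r$, and their SF predictions in round $T$ are pairwise within $\varepsilon_\psi$. Let $w(k,a)$ be the midpoint of that interval and $\boldsymbol v(k,a)$ any one of those SF predictions. By Assumption 1, the errors at each of these states are at most $\frac{\varepsilon_r}2+\frac{\varepsilon_r}2$ and $\varepsilon_\psi+\frac{\varepsilon_\psi}2$, respectively.

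**Maximal compression.** Clearly $c^*$ refines $c_0$. Suppose it refines $c_i$. Then $g_i(\cdot,a)$ is constant on each cluster of $c^*$. For $i=0$ this is part of exactness. For $i\ge1$ it follows from exactness because, by (1), each entry of $\boldsymbol\psi_{c_i}$ is a fixed sum of entries of $\boldsymbol\psi_{c^*}$. Two observed states in one cluster of $c^*$ therefore have, for each action, predictions within $\varepsilon_i/2$ of a common target. They are close, so (C1) keeps them together in $c_{i+1}$. By (C2), $c^*$ refines $c_{i+1}$, which completes the induction. $\square$

## Appendix C: Variants of the statement

The same proof covers the following variants.

*Sampled pairs.* The accuracy bound at $(s,a)$ uses Assumption 1 only at $(s,a)$. If the assumption is made only for pairs that occur in the data, then part 2 holds for those pairs.

*All states.* If Assumption 1 and (C1) hold on all of $\mathcal S$, then the last paragraph of the proof applies to all states and (C2) is unnecessary.

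*Other distances.* The proof uses only the triangle inequality and the fact that the norm bounds the absolute value of each entry. It therefore holds in every L$p$ norm with $1\le p\le\infty$, and also when closeness and Assumption 1 are both summed over actions. Bound (5) is unchanged if $\boldsymbol F$ is transposed.

*Other predictors.* Under Assumption 1 and the original matching condition, the form (3) is not needed. By (1), a true SF vector is also $\boldsymbol e_{c_i(s)}$ plus a vector with entries in $[0,\frac{\gamma}{1-\gamma}]$. The true SFs of states in different clusters thus differ by more than $\frac32\varepsilon_\psi$ in each of two entries. Their Euclidean distance exceeds $\frac{3}{\sqrt2}\varepsilon_\psi>2\varepsilon_\psi$, so their predictions are more than $\varepsilon_\psi$ apart. The rest of the proof is unchanged.
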